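\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\def\d{\textup{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\MN}{\mathrm{MN}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The gain from sufficient exponential tilting for Gaussian copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rare events under a Gaussian copula are usually simulated by shifting the mean of the underlying normal vector. Sufficient exponential tilting changes the covariance matrix as well, and we determine how much this gains. For a receding corner event in dimension $d$ with all constraints active, the ratio of the two minimal variances tends to $2^{d/2}e^{D}$. Here $D$ is the least Kullback--Leibler divergence, relative to the model, of a centered normal law whose covariance matrix is completely positive. The asymptotically optimal sampling covariance is one half of the minimizing matrix. We give a non-asymptotic error bound, the limit for corners with inactive constraints, and an upper bound for all convex increasing events. The gain in second moment is at most $2^{d/2}$ for all such events if and only if the correlation matrix is completely positive, whereas it is unbounded over correlation matrices already for $d=2$. Finally, an explicit tilt comes within a factor $(d+1)^d$ of the optimum, but coming within $C^d$ is NP-hard for every constant $C$.
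\end{abstract}

\textbf{MSC2020 subject classifications}: 65C05, 62H05, 15B48, 68Q17.

\section{Introduction}

Joint exceedance probabilities $P(X_1>t_1,\ldots,X_d>t_d)$ are basic quantities in risk management. Suppose that $\bm X$ has a Gaussian copula and continuous margins $F_1,\ldots,F_d$. Then $X_i=F_i^{-1}(\Phi(V_i))$, where $\bm V$ has a multivariate normal law $\MN(0,\Sigma)$, and the probability equals $P(\bm V>b)$ with $b_i=\Phi^{-1}(F_i(t_i))$. When it is small, one commonly estimates it by importance sampling on $\bm V$.

Cheng, Fuh and Pang \cite{CFP} consider two families of sampling laws for this purpose. Ordinary exponential tilting shifts the mean of $\bm V$. The sufficient exponential tilting of Fuh and Wang \cite{FW} changes both the mean and the covariance matrix. Theorem~2 of \cite{CFP} shows that the second family is logarithmically efficient when $\Sigma=I_2$. Its authors then return to the first family, because they expect the extra variance reduction to be small and the extra computation to be heavy. In contrast, the simulations in \cite{FW} indicate improvements by factors of two to five in dimension one. Logarithmic efficiency cannot settle the matter, since both families have it. We therefore ask: \emph{by what factor does the best sufficient tilt beat the best mean shift, and how hard is it to find?}

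The closest earlier results are the following. It is classical that a normal proposal has finite variance if its covariance exceeds $\Sigma/2$, and the conjugate measure equations for the normal family in \cite{FW} are posed on this range. Beh and Morio \cite{BM} find, in an example with one failure direction, that the best normal proposal has variance exactly one half in that direction. Lorek et al.\ \cite{Lo} use constrained normal mixtures to avoid a collapse of the fitted covariances. Li et al.\ \cite{Li} obtain the sharp variance constant of the mean shift for events with a smooth boundary. Non-normal proposals can have bounded or vanishing relative error, cf.\ Botev \cite{Bo} and Nagaraj et al.\ \cite{Na}; see also \cite{Li} and Wang et al.\ \cite{Wa} for smooth events. To our knowledge, the optimal normal proposal for a correlated corner has not been identified. It turns out that its covariance is in general not $\Sigma/2$, and does not dominate $\Sigma/2$ either.

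Our answer has four parts. First, for a receding corner with all constraints active, the gain tends to
\begin{align}\label{main}
2^{d/2}\exp\Big\{\min_{W\in\CP}\mathrm{KL}\big(\MN(0,W)\,\big\|\,\MN(0,\Sigma)\big)\Big\},
\end{align}
where $\CP$ is the cone of completely positive matrices. Second, the same quantity controls the gain for every convex increasing event, rare or not. Third, we find the limit when some constraints are inactive, and complete positivity again decides whether halving variances is optimal. Fourth, we determine how well the optimal tilt can be approximated in polynomial time: a factor $\exp\{O(d\ln d)\}$ is attainable, while $\exp\{d(\ln d)^{1-\delta}\}$ is not, under a standard complexity assumption.

Section~\ref{general} sets up the problem and gives the general upper bound. Section~\ref{corner} treats corner events and the cost of computing their optimal tilts. Section~\ref{examples} contains examples, and Section~\ref{conclusion} concludes. The two appendices contain the proofs.

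\section{Importance Sampling with Sufficient Exponential Tilting}\label{general}

Let $\bm V\sim\MN(0,\Sigma)$ under $P$, with density $f$ and precision matrix $\Omega=\Sigma^{-1}$. Positive rescaling of the coordinates affects none of the gains below, so we do not require $\Sigma$ to have a unit diagonal. Inequalities between vectors are componentwise, $\succ$ and $\succeq$ refer to the positive definite order, and $|\cdot|$ is the Euclidean norm. A nonempty closed set $A\subset\R^d$ is \emph{increasing} if $A+\R^d_+\subset A$. We wish to estimate $u=P(\bm V\in A)$.

A sufficient exponential tilt is a law $Q$ with $\d Q/\d P\propto\exp\{\theta'\bm V+\bm V'M\bm V\}$, where $M$ is symmetric. Equivalently, $Q=\MN(\mu,K^{-1})$ with $K=\Omega-2M\succ0$ and $\mu=K^{-1}\theta$. Let $q$ be its density. The importance sampling estimator based on $n$ draws has variance $(G(\mu,K)-u^2)/n$, where
\begin{align}\label{G}
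G(\mu,K)=\int_A\frac{f^2}{q}
=\frac{\det\Omega}{(2\pi)^{d/2}(\det K)^{1/2}}\int_A\exp\Big\{-x'\Omega x+\tfrac12(x-\mu)'K(x-\mu)\Big\}\d x .
\end{align}
Mean shifts correspond to $K=\Omega$. Define
\begin{align*}
G_0=\inf_\mu G(\mu,\Omega),\qquad G_1=\inf_{\mu,\,K\succ0}G(\mu,K),\qquad \gamma(A)=G_0/G_1 .
\end{align*}
We call $\gamma(A)$ the \emph{gain}. It is a ratio of second moments. In the limits of Section~\ref{corner} we have $u^2=o(G_1)$, so the ratio of variances has the same limit.

A symmetric matrix $C$ is \emph{copositive} if $y'Cy\ge0$ for all $y\ge0$. A matrix is \emph{completely positive} if it is a finite sum of matrices $vv'$ with $v\ge0$. The two classes are closed convex cones, and each is the dual of the other under $\tr(CW)$, cf.\ Berman and Shaked-Monderer \cite{BS}. In particular, $E[\bm Y\bm Y']\in\CP$ for every square integrable random vector $\bm Y\ge0$. The divergence in (\ref{main}) is
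\begin{align}\label{D}
D=D(\Sigma)=\min_{W\in\CP,\ W\succ0}\ \tfrac12\big\{\tr(\Omega W)-\ln\det(\Omega W)-d\big\}.
\end{align}
The next proposition explains how it enters.

\begin{proposition}\label{dual}
{\rm(1)} If $A$ is increasing and $G(\mu,K)<\infty$, then $2\Omega-K$ is copositive.

{\rm(2)} Problem {\rm(\ref{D})} has a unique minimizer $W_o$. It satisfies $\tr(\Omega W_o)=d$, so that $e^{2D}=\det\Sigma/\det W_o$. Moreover,
\begin{align}\label{ell}
\ell(\Omega):=\max_{\substack{K\succ0\\ \Omega-K\ \mathrm{copositive}}}\ln\det K
=\min_{W\in\CP,\ W\succ0}\big\{\tr(\Omega W)-\ln\det W-d\big\}=2D+\ln\det\Omega,
\end{align}
and the maximum is attained only at $K=W_o^{-1}$.
\end{proposition}

Geometrically, $\{y:y'W_o^{-1}y\le1\}$ is the centered ellipsoid of least volume containing the sector $\{y\ge0:y'\Omega y\le1\}$. Thus (\ref{ell}) is an instance of the duality of John \cite{Jo} and of Kiefer and Wolfowitz \cite{KW}. Copositive formulations of such ellipsoid problems appear in Mittal and Hanasusanto \cite{MH}.

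\begin{proposition}\label{values}
{\rm(1)} $D=0$ if and only if $\Sigma\in\CP$. For $d\le4$, this holds if and only if no correlation is negative.

{\rm(2)} $e^{2D}\le\det\Sigma\prod_i\Omega_{ii}$. Equality holds if and only if $\Omega_{ij}\ge0$ for all $i\ne j$, and then $W_o=\diag(1/\Omega_{ii})$.

{\rm(3)} If no correlation is negative, then $e^{D}\le2^{d/2}$.
\end{proposition}

Our first theorem bounds the gain without assuming that the event is rare.

\begin{thm}\label{upper}
For every convex increasing set $A\subset\R^d$,
\begin{align*}
\gamma(A)\le 2^{d/2}\exp\big\{D+\min(2D,\,d/12)\big\}.
\end{align*}
\end{thm}

Propositions~\ref{dual} and \ref{values} and Theorem~\ref{upper} are proved in Appendix~1.

\begin{rmk}
Polynomial tilts of higher degree add nothing. Suppose that $\d Q/\d P\propto e^{h}$, where $h$ is a polynomial of degree at least three. Integrability forces the leading homogeneous part of $h$ to be nonpositive everywhere. A finite second moment on an increasing set forces it to be nonnegative on $\R^d_+$. It would then vanish identically, which is impossible. Hence $G_1$ is also the infimum over all polynomial tilts.
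\end{rmk}

\section{Optimal Tilting for Corner Events}\label{corner}

\subsection{Corners with All Constraints Active}

Let $A=\{x:x\ge b\}$, and assume that $\lambda:=\Omega b>0$. This is the condition of Savage \cite{Sa}. It says that $b$ is the most likely point of $A$ and that every constraint has a positive multiplier. Put
\begin{align*}
\varepsilon(b)=\frac14\Big(\sum_{i,j}\frac{\Omega_{ij}}{\lambda_i\lambda_j}+\sum_i\frac{\Omega_{ii}}{\lambda_i^2}\Big).
\end{align*}

\begin{thm}\label{active}
If $\Omega b>0$, then
\begin{align*}
e^{-\varepsilon(b)}\le\frac{\gamma(A)}{2^{d/2}e^{D}}\le e^{\varepsilon(b)}
\qquad\text{and}\qquad G(b,2W_o^{-1})\le e^{\varepsilon(b)}G_1 .
\end{align*}
In particular, if $b=pa$ with $\Omega a>0$, then $\gamma(A)=2^{d/2}e^{D}(1+O(p^{-2}))$ as $p\to\infty$, and the sampling law $\MN(b,W_o/2)$ is optimal up to a factor $1+O(p^{-2})$.
\end{thm}

Theorem~\ref{active} is proved in Appendix~2. Its condition can be met for every $\Sigma$, by taking $a=\Sigma\one$. Together with Theorem~\ref{upper} and Proposition~\ref{values}(1), it gives the following characterization.

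\begin{cor}
The following statements are equivalent:
{\rm(a)} $\Sigma$ is completely positive;
{\rm(b)} $\gamma(A)\le2^{d/2}$ for every convex increasing set $A$;
{\rm(c)} $\gamma(A)\le2^{d/2}$ for every upper corner $A$.
\end{cor}

Theorem~\ref{active} leads to the following algorithm.

\begin{center}
\textbf{Optimal Sufficient Tilting for Gaussian Copulas}
\end{center}
\begin{enumerate}
\item Change of variable: set $b_i=\Phi^{-1}(F_i(t_i))$, and check that $\Omega b>0$.
\item Change of measure: compute $W_o$ from (\ref{D}). It depends on neither the margins nor the thresholds.
\item Draw $\bm V$ from $\MN(b,W_o/2)$ and record
\begin{align*}
1\{\bm V>b\}\,2^{-d/2}e^{-D}\exp\big\{-\tfrac12\bm V'\Omega\bm V+(\bm V-b)'W_o^{-1}(\bm V-b)\big\}.
\end{align*}
\item Return the mean of $n$ independent records.
\end{enumerate}

\begin{rmk}
The conjugate measure used in {\rm\cite{CFP}} reverses the sign of the tilt. For a sufficient tilt its precision matrix would be $2\Omega-K$, so it exists only if $K^{-1}\succ\Sigma/2$. On that range $\det K<2^d\det\Omega$. By {\rm(\ref{two})} below, restricting the search to this range loses exactly the factor $e^{D}$ in the limit. Thus, if $\Sigma\notin\CP$, asymptotically optimal tilts have no such conjugate measure for large $p$.
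\end{rmk}

\subsection{Corners with Inactive Constraints}

Now let $A_p=\{x:x\ge pa\}$, where $a$ has at least one positive coordinate. Let $x^*$ minimize $x'\Omega x$ over $x\ge a$, and put $\lambda=\Omega x^*$ and $c=x^*-a$. Then $\lambda\ge0$, $c\ge0$ and $\lambda'c=0$. Following the usual description of Gaussian tails, cf.\ Hashorva and H\"usler \cite{HH}, let
\begin{align*}
I=\{i:\lambda_i>0\},\qquad J=\{1,\ldots,d\}\setminus I,\qquad k=|I|\ge1 .
\end{align*}
We assume that $c_j>0$ for all $j\in J$. Since $x^*_J=\Sigma_{JI}\Sigma_{II}^{-1}a_I$, this can fail only for $a$ in a finite union of hyperplanes. Define
\begin{align*}
\mathcal K=\{K\succ0:\ y'Ky\le4\lambda'y+2y'\Omega y\ \text{ for all } y\ge-c\},\qquad
\Delta(K)=\det K\cdot\det(2\Omega-K)_{JJ},
\end{align*}
where an empty determinant equals $1$.

\begin{thm}\label{inactive}
The function $\Delta$ has a unique maximizer $K_o$ on $\mathcal K$, and
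\begin{align*}
\lim_{p\to\infty}\gamma(A_p)=\big\{\Delta(K_o)/\Delta(\Omega)\big\}^{1/2}\ \ge\ 2^{k/2}.
\end{align*}
Equality holds if and only if the $d\times d$ covariance matrix of $E[\bm V\mid\bm V_I]$ is completely positive. Moreover, $u^2/G_1\to0$, and $G(\mu_p,K_p)/G_1\to1$ implies $K_p\to K_o$.
\end{thm}

Theorem~\ref{inactive} is proved in Appendix~2. When $k=d$, the set $\mathcal K$ consists of the $K\succ0$ for which $2\Omega-K$ is copositive, so $K_o=2W_o^{-1}$.

\subsection{The Cost of Computing the Optimal Tilt}

We return to $b=pa$ with $\Omega a>0$. The \emph{loss} of a precision matrix $K\succ0$ is
\begin{align*}
\Lambda(K)=\lim_{p\to\infty}\ \inf_\mu G(\mu,K)/G_1 .
\end{align*}
The proof of Theorem~\ref{active} shows that
\begin{align}\label{loss}
2\ln\Lambda(K)=\ell(\Omega)-\ln\det(K/2)\quad\text{if $2\Omega-K$ is copositive},
\end{align}
and that $\Lambda(K)=\infty$ otherwise.

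\begin{thm}\label{hard}
{\rm(1)} Let $\zeta$ minimize the smooth convex function $\frac12y'\Omega y-\sum_i\ln y_i$ over $y>0$. Then
\begin{align*}
\hat K=\frac{2}{d+1}\big\{\Omega+\diag(\zeta_i^{-2})\big\}\quad\text{satisfies}\quad\Lambda(\hat K)\le(d+1)^d .
\end{align*}

{\rm(2)} Let $C\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns, for every rational $\Sigma\succ0$, a rational matrix $K$ with $\Lambda(K)\le C^d$.

{\rm(3)} Let $0<\delta<1$. Unless every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time, the same is true with $\exp\{d(\ln d)^{1-\delta}\}$ in place of $C^d$.
\end{thm}

Theorem~\ref{hard} is proved in Appendix~2.

\begin{rmk}
Membership in $\CP$ is NP-hard to decide, by Dickinson and Gijben {\rm\cite{DG}}. That result concerns whether $D=0$, while Theorem~\ref{hard} excludes even very coarse approximations. Negative correlations are essential here. Without them, the choice $K=2\Omega$ has loss $e^D\le2^{d/2}$ by Proposition~\ref{values}{\rm(3)}.
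\end{rmk}

\section{Examples}\label{examples}

All values in this section come from the formulas above, not from simulation. In Examples~1--3 the event is the equal corner $b=p\one$, and $\Omega\one>0$.\medskip

\noindent{\bf Example 1: The Gaussian Models of \cite{CFP}.} Let $d=2$, with correlation $\rho$. If $\rho\ge0$, the gain is at most $2$ for every $p$ and tends to $2$, and the limiting optimal covariance is $\Sigma/2$. If $\rho<0$, Proposition~\ref{values}(2) gives
\begin{align*}
\gamma(A_p)\to\frac{2}{\sqrt{1-\rho^2}},\qquad \frac{W_o}{2}=\frac{1-\rho^2}{2}\,I_2 .
\end{align*}
The optimal sampler then has independent coordinates, and its gain is unbounded as $\rho\downarrow-1$. The four-dimensional tridiagonal matrix used in \cite{CFP} has nonnegative entries and $\Omega\one=(0.8,0.4,0.4,0.8)'$. Its gain is at most $4$ for every $p$ and tends to $4$. The expectation of a small gain in \cite{CFP} is therefore confirmed for the nonnegatively correlated models tested there, and asymptotically for $\rho=-0.5$.\medskip

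\noindent{\bf Example 2: Negative Equicorrelation.} Let all correlations equal $\rho\in(-1/(d-1),0)$. Proposition~\ref{values}(2) gives
\begin{align*}
e^{2D}=\frac{\{1+(d-2)\rho\}^d}{(1-\rho)\{1+(d-1)\rho\}^{d-1}},\qquad
W_o=\frac{(1-\rho)\{1+(d-1)\rho\}}{1+(d-2)\rho}\,I_d .
\end{align*}
The optimal sampler multiplies the variance of $\one'\bm V$ by $(1-\rho)/\{2+2(d-2)\rho\}$. This exceeds $1$ when $d\ge3$ and $\rho<-1/(2d-3)$. It can thus be optimal to \emph{inflate} the variance in the direction of the mean shift, although the event is convex.\medskip

\noindent{\bf Example 3: A Cycle with Nonnegative Correlations.} Place five variables on a cycle, with correlation $\rho$ between neighbors and $0$ otherwise. For $1/2<\rho<(\sqrt5-1)/2$ the matrix $\Sigma$ is positive definite, but it is not completely positive. Indeed, in a representation $\Sigma=\sum vv'$ with $v\ge0$, each $v$ would be supported on an edge. Then $\sum_iv_iv_{i+1}\le|v|^2/2$, and summing over $v$ would give $\rho\le1/2$. Hence the limiting gain exceeds $2^{5/2}$, and $\Sigma/2$ is not optimal even though no correlation is negative.\medskip

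\noindent{\bf Example 4: A Normal Tail.} For $d=1$, Theorem~\ref{upper} gives $G_1\ge G_0/\sqrt2$ at every threshold. Take $\Sigma=1$ and $b=4$. Then $u\approx3.17\times10^{-5}$ and $G_0=\min_\theta e^{\theta^2}\{1-\Phi(4+\theta)\}\approx5.47u^2$. The variance reduction factor $u(1-u)/(G-u^2)$ is about $7.1\times10^3$ for the best mean shift, and at most about $1.1\times10^4$ for any sufficient tilt. Table~1 of \cite{FW} reports $7{,}094$ and $32{,}552$. The first figure agrees with ours, but the second cannot be a ratio of true variances. A likely explanation is that sample variances understate the variance of heavy-tailed weights.

\section{Conclusions}\label{conclusion}

For receding corners with all constraints active, tilting the covariance gains a factor $\sqrt2$ per coordinate. It gains a further factor $e^D$, which measures how far the correlation matrix is from being completely positive. The limiting gain is finite, but it can be arbitrarily large as the copula varies, and realizing it even roughly is NP-hard.

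These results concern the variance, which is the criterion of \cite{CFP} and \cite{FW}. Criteria that discount very rare large weights may favor other tilts. We have not determined the limit for the degenerate directions excluded from Theorem~\ref{inactive}, although Theorem~\ref{upper} covers them. Nor do we know whether the term $\min(2D,d/12)$ in Theorem~\ref{upper} can be removed.

\section*{Appendix 1: Proofs of Propositions \ref{dual}--\ref{values} and Theorem \ref{upper}}

We shall use the inequality
\begin{align}\label{amgm}
\ln\det K+\ln\det W\le\tr(KW)-d,\qquad K,W\succ0,
\end{align}
which is $\ln t\le t-1$ applied to the eigenvalues of $KW$.\medskip

\noindent{\bf Proof of Proposition \ref{dual}}~~(1) If $2\Omega-K$ is not copositive, there are $\eta>0$ and a nonempty open cone $U\subset\R^d_+$ on which $y'(K-2\Omega)y\ge2\eta|y|^2$. Fix $x_0\in A$. Then $x_0+U\subset A$, and the exponent in (\ref{G}) at $x_0+y$ is at least $\eta|y|^2-O(1+|y|)$ for $y\in U$. The integral diverges.

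(2) The objective in (\ref{D}) is strictly convex and has compact sublevel sets in the positive definite cone. Since $\CP$ is closed and convex and contains $I_d$, there is a unique minimizer $W_o$. Differentiating along $tW_o$ at $t=1$ gives $\tr(\Omega W_o)=d$. Hence the minimum in (\ref{ell}) equals $\ln\det W_o^{-1}$. Differentiating along $W_o+tvv'$ at $t=0+$, for $v\ge0$, gives $v'(\Omega-W_o^{-1})v\ge0$. So $W_o^{-1}$ is feasible for the maximum in (\ref{ell}).

Conversely, if $\Omega-K$ is copositive and $W\in\CP$, then $\tr(KW)\le\tr(\Omega W)$. By (\ref{amgm}), the maximum does not exceed the minimum. The maximizer is unique because $\ln\det$ is strictly concave. $\hfill\Box$\medskip

\noindent{\bf Proof of Proposition \ref{values}}~~(1) The objective in (\ref{D}) is nonnegative and vanishes only at $W=\Sigma$. For $d\le4$, a positive semidefinite matrix is completely positive if and only if its entries are nonnegative, by Maxfield and Minc \cite{MM}.

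(2) The matrix $W=\diag(1/\Omega_{ii})$ lies in $\CP$ and has $\tr(\Omega W)=d$, which gives the inequality. By (\ref{ell}), it is optimal if and only if $\Omega-W^{-1}$ is copositive. A symmetric matrix with zero diagonal is copositive if and only if its entries are nonnegative.

(3) In the inner product $x'\Omega y$, the polar cone of $\R^d_+$ is $-\Sigma\R^d_+$. By Moreau's theorem \cite{Mo}, every vector is the orthogonal sum of its projections onto a closed convex cone and onto the polar cone. Hence
\begin{align*}
\bm V=\bm Y-\bm Z,\qquad \bm Y\in\R^d_+,\qquad \bm Z\in\Sigma\R^d_+,\qquad \bm Y'\Omega\bm Z=0 .
\end{align*}
As $\Sigma$ has nonnegative entries, $\bm Z\ge0$. Thus $W=E[\bm Y\bm Y'+\bm Z\bm Z']$ lies in $\CP$. Orthogonality gives $\tr(\Omega W)=E[\bm V'\Omega\bm V]=d$, and
\begin{align*}
2W-\Sigma=E[(\bm Y+\bm Z)(\bm Y+\bm Z)']\succeq0 .
\end{align*}
Therefore $2D\le-\ln\det(\Omega W)\le d\ln2$. $\hfill\Box$\medskip

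\noindent{\bf Proof of Theorem \ref{upper}}~~The function $G(\Sigma\theta,\Omega)=e^{\theta'\Sigma\theta/2}E_P[1\{\bm V\in A\}e^{-\theta'\bm V}]$ is finite and smooth in $\theta$. By Jensen's inequality it tends to infinity with $|\theta|$, so it has a minimizer $\theta_o$. Let $\mu_o=\Sigma\theta_o$, and let $q_o$ be the density of $\MN(\mu_o,\Sigma)$.

Let $\pi$ be the law with density $1_Af^2/(q_oG_0)$. This is $\MN(-\mu_o,\Sigma)$ conditioned on $A$. The first order condition for $\theta_o$ reads $E_\pi\bm V=\mu_o$, which is the conjugate measure equation of \cite{CFP}. Let $S$ be the covariance matrix of $\pi$. Conditioning a normal law on a convex set of positive probability does not increase its covariance matrix (Brascamp and Lieb \cite{BL}), so $S\preceq\Sigma$.

Take any $(\mu,K)$ with $G=G(\mu,K)<\infty$. Since $G/G_0=E_\pi[q_o/q]$, Jensen's inequality gives
\begin{align*}
2\ln\frac{G_0}{G}\le2E_\pi\ln\frac{q}{q_o}
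=\ln\det(K\Sigma)+\tr(\Omega S)-\tr(KS)-(\mu-\mu_o)'K(\mu-\mu_o).
\end{align*}
By Proposition~\ref{dual}, $\tr(KW_o/2)\le\tr(\Omega W_o)=d$. Applying (\ref{amgm}) to $K$ and $S+W_o/2$, we get
\begin{align*}
\ln\det K-\tr(KS)\le-\ln\det(S+W_o/2).
\end{align*}
Write $\bar S=\Omega^{1/2}S\Omega^{1/2}$ and $\bar W=\Omega^{1/2}W_o\Omega^{1/2}$. Then $0\preceq\bar S\preceq I_d$, $\tr\bar W=d$ and $\ln\det\bar W=-2D$. With $T=2\bar S^{1/2}\bar W^{-1}\bar S^{1/2}$, the last two displays yield
\begin{align}\label{key}
2\ln\frac{G_0}{G}\le\tr\bar S-\ln\det(\bar S+\bar W/2)=d\ln2+2D+\tr\bar S-\ln\det(I_d+T).
\end{align}

Let $x_1,\ldots,x_d$ be orthonormal eigenvectors of $T$, and put $y_j=\bar S^{1/2}x_j$. Then $|y_j|\le1$. The function $\ln(1+t)$ is concave and vanishes at $0$, so
\begin{align*}
\ln(1+2y_j'\bar W^{-1}y_j)\ge y_j'\ln(I_d+2\bar W^{-1})\,y_j .
\end{align*}
Summing over $j$ gives $\ln\det(I_d+T)\ge\tr\{\bar S\ln(I_d+2\bar W^{-1})\}$. Let $h(w)=1-\ln(1+2/w)$, and let $w_1,\ldots,w_d$ be the eigenvalues of $\bar W$. Then
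\begin{align}\label{rem}
\tr\bar S-\ln\det(I_d+T)\le\tr\{\bar S\,h(\bar W)\}\le\sum_i\max\{h(w_i),0\}.
\end{align}

We have $h'(w)=2/\{w(w+2)\}$. Hence $w/6-h(w)$ is minimal at $w=\sqrt{13}-1$, where it exceeds $0.003$. Likewise, $2(w-1-\ln w)-h(w)$ is minimal at $w=(\sqrt{13}-1)/2$, where it exceeds $0.006$. So both of the nonnegative functions $w/6$ and $2(w-1-\ln w)$ dominate $\max\{h(w),0\}$. Since $\sum_iw_i=d$ and $\sum_i(w_i-1-\ln w_i)=2D$, the sum in (\ref{rem}) is at most $\min(d/6,4D)$. Inserting this in (\ref{key}) and taking the infimum over $(\mu,K)$ proves the theorem. $\hfill\Box$

\section*{Appendix 2: Proofs of Theorems \ref{active}--\ref{hard}}

\noindent{\bf Proof of Theorem \ref{active}}~~Substitute $x=b+y$ and $\mu=b+\nu$ in (\ref{G}). Let $\bm Y$ have independent exponential coordinates with rates $2\lambda_i$. Then
\begin{align*}
G(\mu,K)=\frac{C_b}{(\det K)^{1/2}}\,E\exp\big\{-\bm Y'\Omega\bm Y+\tfrac12(\bm Y-\nu)'K(\bm Y-\nu)\big\},\qquad
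C_b=\frac{e^{-b'\Omega b}\det\Omega}{(2\pi)^{d/2}\prod_i2\lambda_i}.
\end{align*}
The second term in the exponent is nonnegative, and $E[\bm Y'\Omega\bm Y]=\varepsilon(b)$. By Jensen's inequality, the expectation is at least $e^{-\varepsilon(b)}$. If $\nu=0$ and $2\Omega-K$ is copositive, the exponent is nonpositive. Thus, whenever $2\Omega-K$ is copositive,
\begin{align}\label{two}
e^{-\varepsilon(b)}C_b(\det K)^{-1/2}\le\inf_\mu G(\mu,K)\le G(b,K)\le C_b(\det K)^{-1/2}.
\end{align}
All other $K$ have $G=\infty$, by Proposition~\ref{dual}(1).

By Proposition~\ref{dual}(2), the largest admissible determinant is $2^de^{2D}\det\Omega$, attained at $K=2W_o^{-1}$. So both $G_1$ and $G(b,2W_o^{-1})$ lie between $e^{-\varepsilon(b)}$ and $1$ times $C_b(2^de^{2D}\det\Omega)^{-1/2}$. Taking $K=\Omega$ in (\ref{two}) places $G_0$ between $e^{-\varepsilon(b)}$ and $1$ times $C_b(\det\Omega)^{-1/2}$. As $\varepsilon(pa)=p^{-2}\varepsilon(a)$, the theorem follows, and so does (\ref{loss}). $\hfill\Box$\medskip

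\noindent{\bf Proof of Theorem \ref{inactive}}~~\emph{Step 1: the maximizer.} We have $c_I=0$ and $\lambda_J=0$, so $\lambda'y\ge0$ for $y\ge-c$. In particular $\Omega\in\mathcal K$. Let $K\in\mathcal K$. Taking $y=tv$ with $v\ge0$ and $t\to\infty$ shows that $2\Omega-K$ is copositive, and hence $K_{ii}\le2\Omega_{ii}$. Taking $y_I=0$ and $y_J$ small shows that $(2\Omega-K)_{JJ}\succeq0$.

Thus $\mathcal K$ is bounded and convex. Its closure adds only singular matrices, at which $\Delta=0$. Since $\Delta(\Omega)>0$, the maximum is attained on $\mathcal K$. The maximizer is unique because $\ln\Delta$ is strictly concave where it is finite.

\emph{Step 2: the limit.} In (\ref{G}), put $x=px^*+y$ and $\mu=px^*+\nu$, and then put $y_i=s_i/(2p\lambda_i)$ for $i\in I$. This gives $G(\mu,K)=C_pg_p(\nu,K)$, where
\begin{align*}
C_p&=\frac{e^{-p^2\lambda'x^*}\det\Omega}{(2\pi)^{k/2}\prod_{i\in I}2p\lambda_i},\\
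g_p(\nu,K)&=\frac{(2\pi)^{-(d-k)/2}}{(\det K)^{1/2}}\int_{s\ge0,\ y_J\ge-pc_J}
\exp\big\{-2p\lambda'y-y'\Omega y+\tfrac12(y-\nu)'K(y-\nu)\big\}\,\d s\,\d y_J ,
\end{align*}
and $2p\lambda'y=\sum_is_i$.

For the upper bound, let $0<\eta<1$, $K=(1-\eta)K_o$ and $\nu=0$. Apply the definition of $\mathcal K$ to $y/p$. It shows that the exponent is at most $-\eta(\sum_is_i+y'\Omega y)$, and $y'\Omega y$ is at least a positive multiple of $|y_J|^2$. Since $y_I\to0$ for fixed $s$, dominated convergence gives $g_p(0,K)\to\Delta(K)^{-1/2}$. Letting $\eta\to0$, we get $\limsup G_1/C_p\le\Delta(K_o)^{-1/2}$. For $K=\Omega$ the same domination holds with $\eta=1/2$, so $\limsup G_0/C_p\le\Delta(\Omega)^{-1/2}$.

For the lower bound, suppose that $g_p(\nu_p,K_p)\to g<\infty$ along a sequence $p\to\infty$. By Proposition~\ref{dual}(1), the diagonal entries of $K_p$ are bounded, and so $K_p$ is bounded. Restrict the integral to $(s,y_J)\in[0,1]^d$ and drop the last term of the exponent. This shows that $\det K_p$ is bounded away from zero, so the same holds for the smallest eigenvalue of $K_p$. Keeping that term now shows that $\nu_p$ is bounded. Pass to a subsequence on which $K_p\to K\succ0$ and $\nu_p\to\nu$.

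We claim that $K\in\mathcal K$. Otherwise some $y_0>-c$ satisfies $\frac12y_0'Ky_0-2\lambda'y_0-y_0'\Omega y_0=2\eta$ with $\eta>0$. For large $p$, the ball $|y-py_0|\le1$ lies in the domain of integration, and the exponent exceeds $\eta p^2$ on it. This contradicts $g<\infty$.

Fatou's lemma now gives
\begin{align*}
g\ge\frac{(2\pi)^{-(d-k)/2}}{(\det K)^{1/2}}\int\exp\big\{-\tfrac12y_J'(2\Omega-K)_{JJ}\,y_J-(K\nu)_J'y_J+\tfrac12\nu'K\nu\big\}\d y_J\ge\Delta(K)^{-1/2}.
\end{align*}
The last step uses the symmetry $y_J\mapsto-y_J$ and $\cosh\ge1$. Together with the upper bound, this proves $G_1/C_p\to\Delta(K_o)^{-1/2}$. It also shows that every limit point of an asymptotically optimal sequence $K_p$ equals $K_o$. The case $K_p\equiv\Omega$ gives $G_0/C_p\to\Delta(\Omega)^{-1/2}$. Finally, the same substitution in the integral for $u$ gives $u=O(p^{-k}e^{-p^2\lambda'x^*/2})$, so $u^2/G_1=O(p^{-k})$.

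\emph{Step 3: comparison with $2^{k/2}$.} Let $B$ be the $d\times d$ matrix that equals $\Sigma_{II}^{-1}$ on $I\times I$ and zero elsewhere. The covariance matrix of $E[\bm V\mid\bm V_I]$ is $R=\Sigma B\Sigma$. Put $K_*=\Omega+B$. Since $B\Sigma B=B$, the matrix $\Sigma^{1/2}B\Sigma^{1/2}$ is an orthogonal projection of rank $k$. Consequently,
\begin{align*}
\det K_*=2^k\det\Omega,\qquad K_*^{-1}=\Sigma-\tfrac12R,\qquad 2\Omega-K_*=\Omega-B\succeq0,\qquad(\Omega-B)R=0 .
\end{align*}
Hence $K_*\in\mathcal K$ and $\Delta(K_*)=2^k\Delta(\Omega)$. This proves the inequality in the theorem, with equality if and only if $K_*=K_o$.

The conditional covariance $\Sigma-R$ is the matrix $(\Omega_{JJ})^{-1}$ padded with zeros. The gradient of $\ln\Delta$ at $K_*$ is therefore $K_*^{-1}-(\Sigma-R)=R/2$.

Suppose that $R\in\CP$. For $K\in\mathcal K$, copositivity of $2\Omega-K$ gives $\tr(RK)\le2\tr(R\Omega)=\tr(RK_*)$. By concavity, $K_*$ is optimal.

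Suppose that $R\notin\CP$. By duality there is a copositive $N$ with $\tr(NR)<0$. Adding a small multiple of $I_d$, we may assume that $y'Ny>0$ for all nonzero $y\ge0$. There is then $r>0$ such that $y'Ny\ge0$ whenever $y\ge-c$ and $|y|\ge r$. If $y\ge-c$ and $|y|\le r$, then
\begin{align*}
4\lambda'y+y'(\Omega-B)y\ \ge\ 4r^{-1}\big(\min_{i\in I}\lambda_i\big)|y_I|^2+y'(\Omega-B)y .
\end{align*}
The right side is a positive definite form. Indeed, both terms are nonnegative, and the second equals $y'\Omega y$ when $y_I=0$. So, for all small $t>0$,
\begin{align*}
-t\,y'Ny\le4\lambda'y+y'(\Omega-B)y\qquad\text{for all }y\ge-c .
\end{align*}
This says that $K_*-tN\in\mathcal K$. The derivative of $\ln\Delta(K_*-tN)$ at $t=0$ is $-\tr(NR)/2>0$, so $K_*$ is not optimal. $\hfill\Box$\medskip

\noindent{\bf Proof of Theorem \ref{hard}}~~Part (1) adapts the rounding of a polytope about its analytic center, cf.\ Sonnevend \cite{So}. The first order condition for $\zeta$ is $(\Omega\zeta)_i=1/\zeta_i$, so $\zeta'\Omega\zeta=d$. For $y\ge0$, the Cauchy--Schwarz inequality gives
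\begin{align*}
\sum_i(y_i/\zeta_i)^2\le\Big(\sum_iy_i/\zeta_i\Big)^2=(\zeta'\Omega y)^2\le d\,y'\Omega y .
\end{align*}
Hence $2\Omega-\hat K$ is copositive.

Put $H=\Omega+\diag(\zeta_i^{-2})$, and let $\bm U$ be uniform on the unit sphere. Since $(H^{-1})_{ii}\le\zeta_i^2$, the vector $\zeta+H^{-1/2}\bm U$ is nonnegative. Its second moment matrix $W=\zeta\zeta'+H^{-1}/d$ thus lies in $\CP$. We have $\tr(\Omega W)\le d+1$. As $\zeta'H\zeta=2d$, we also have $\det W=(1+2d^2)d^{-d}/\det H$. Now (\ref{ell}) and $1+2d^2>e$ give $\ell(\Omega)\le d\ln d+\ln\det H$. By (\ref{loss}), $\Lambda(\hat K)^2\le d^d(d+1)^d$.

For parts (2) and (3) we use a theorem of Petrank \cite{Pe}: there is $\eta\in(0,1)$ such that it is NP-hard to distinguish graphs that are $3$-colorable (the \emph{yes} case) from graphs in which every $3$-coloring leaves at least a fraction $\eta$ of the edges monochromatic (the \emph{no} case). Step~1 below is in the spirit of the reductions to quadratic programming and norm maximization of Bellare and Rogaway \cite{BR} and Brieden \cite{Br}. The amplification by tensor powers in Step~2 is familiar from coding theory, cf.\ Dumer et al.\ \cite{DMS}.

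\emph{Step 1: a subspace.} Let the graph have $m_0$ edges. Introduce one coordinate $x_{e,\sigma}$ for each edge $e$ and each of the six proper colorings $\sigma$ of its two ends. Let $L_1\subset\R^{6m_0}$ be defined by two sets of linear equations:
\begin{itemize}
\item the sum $\sum_\sigma x_{e,\sigma}$ is the same for all edges $e$;
\item for each vertex $w$ and color $j$, the sum $\sum_{\sigma:\,\sigma(w)=j}x_{e,\sigma}$ is the same for all edges $e$ at $w$.
\end{itemize}
Note that $\one\in L_1$. In the yes case, apply the six permutations of the colors to a proper coloring. This splits the coordinates into six blocks of size $m_0$, whose indicator vectors lie in $L_1$.

In the no case, let $x\in L_1$ be nonnegative and nonzero, and scale it so that $\sum_\sigma x_{e,\sigma}=1$. Give $w$ the color $j$ if the second sum exceeds $1/2$, and color the remaining vertices arbitrarily. Every edge with $\max_\sigma x_{e,\sigma}>1/2$ is then properly colored. So at least $\eta m_0$ edges have $\max_\sigma x_{e,\sigma}\le1/2$. With $\beta=1-\eta/2$,
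\begin{align*}
|x|^2\le\sum_e\max_\sigma x_{e,\sigma}\le\beta m_0=(\beta/m_0)(\one'x)^2 .
\end{align*}

\emph{Step 2: tensor powers.} Let $L=L_1^{\otimes r}\subset\R^n$, where $n=(6m_0)^r$, and put $m=m_0^r$. In the yes case, the coordinates split into $6^r$ blocks of size $m$ whose indicators lie in $L$. In the no case,
\begin{align}\label{spread}
|x|^2\le(\beta^r/m)(\one'x)^2\qquad\text{for all nonnegative }x\in L .
\end{align}
To see this, view $x$ as a matrix with columns in $L_1$ and rows in $L_1^{\otimes(r-1)}$. By induction applied to each row, $|x|^2\le(\beta/m_0)^{r-1}|z|^2$, where $z$ is the vector of row sums. Since $z\in L_1$ and $z\ge0$, Step~1 applied to $z$ gives (\ref{spread}).

Let $\Pi$ be the orthogonal projection onto $L^\perp$, and put $N=(\one\one'+n^2\Pi)/m\succeq0$. For $v\ge0$, the vector $x=v-\Pi v+|\Pi v|\one$ lies in $L$ and satisfies $x\ge v$. Also $\one'x=\one'v+n|\Pi v|$, because $\one\in L$. In the no case, (\ref{spread}) therefore gives $|v|^2\le2\beta^rv'Nv$. That is,
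\begin{align}\label{kappa}
v'Nv\ge\kappa|v|^2\quad\text{for all }v\ge0,\qquad\text{where }\kappa=\beta^{-r}/2 .
\end{align}

\emph{Step 3: the copula.} Let $d=n^2$. Write $y\in\R^d$ as an array $(y_{ij})_{1\le i,j\le n}$, with vector of row sums $\bar y\in\R^n$. Define $\Omega\succ0$ by
\begin{align*}
y'\Omega y=|y|^2+\bar y'N\bar y .
\end{align*}
The matrices $\Omega$ and $\Sigma=\Omega^{-1}$ are rational, and can be computed in time polynomial in $d$.

In the no case, $|\bar y|\ge|y|$ for $y\ge0$. By (\ref{kappa}), $\Omega-\kappa I_d$ is copositive, and so
\begin{align}\label{no}
\ell(\Omega)\ge d\ln\kappa .
\end{align}

In the yes case, let $\bm v$ be $(6^rn)^{1/2}$ times the indicator of a uniformly chosen block. Then $E[v_i^2]=n$ for each $i$, and $\bm v'N\bm v=|\bm v|^2$. Form a random array $\bm y\ge0$ by placing each $v_i$ in a uniformly chosen position of row $i$, with zeros elsewhere. The positions are independent of each other and of $\bm v$. Then $E[\bm y'\Omega\bm y]=2E|\bm v|^2=2d$.

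Moreover, $E[\bm y\bm y']\succeq E[\mathrm{Cov}(\bm y\mid\bm v)]$. The latter matrix is block diagonal, with $n$ blocks equal to $I_n-\one\one'/n$, so it is a projection of rank $d-n$. Let
\begin{align*}
W=E[\bm y\bm y']+(n^2+2)^{-1}I_d\in\CP .
\end{align*}
The diagonal entries of $\Omega$ are at most $n^2+2$, so $\tr(\Omega W)\le3d$. Also $\ln\det W\ge-n\ln(n^2+2)\ge-d$. By (\ref{ell}),
\begin{align}\label{yes}
\ell(\Omega)\le3d .
\end{align}

\emph{Step 4: conclusion.} Suppose that an algorithm returns $K$ with $\Lambda(K)\le e^{\alpha d}$. By (\ref{loss}),
\begin{align*}
\ell(\Omega)-2\alpha d\le\ln\det(K/2)\le\ell(\Omega).
\end{align*}
If $\ln\kappa\ge2\alpha+4$, then (\ref{no}) and (\ref{yes}) show that $\det(K/2)$ is at least $e^{4d}$ in the no case and at most $e^{3d}$ in the yes case. Comparing it with $30^d$ decides which case holds.

For $\alpha=\ln C$ a constant $r$ suffices, and $d$ is polynomial in $m_0$. This proves (2). For $\alpha=(\ln d)^{1-\delta}$, take $r=\lceil(\ln 6m_0)^{1/\delta}\rceil$. Then $\ln d=2r\ln6m_0\le2r^{1+\delta}$. So $\alpha=O(r^{1-\delta^2})=o(r)$, while $\ln\kappa$ grows linearly in $r$. The condition $\ln\kappa\ge2\alpha+4$ thus holds for all large $m_0$, and $d$ is quasi-polynomial in $m_0$. This proves (3). $\hfill\Box$

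\end{document}
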